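# Near-Optimal Path Sampling for Motif Finding in Lifted Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

*Motif finding* compares the entities of a relational database through two statistics of random walks of length $L$: truncated hitting times and path signature distributions. Feldstein, Phillips and Tsamoura (2023) bound the number of walks needed for relative error $\varepsilon$ by $\max\{(L-1)^2/4\varepsilon^2,\ P^*(\gamma+\ln P^*)/\varepsilon^2\}$. Here $P^*$ counts the possible signatures, whose probabilities are assumed to be Zipfian.

Our first contribution is an estimator that needs no distributional assumption. For a target of degree $d$, it finds the hitting time at the cost of $O(\min\{\varepsilon^{-2},(d/\varepsilon)^{2/3}\})$ walks, for every $L$. In the Zipfian setting, it finds the whole signature distribution at the cost of $O(\sqrt{dP^*}\,\ln P^*/\varepsilon)$ walks. Our second contribution is a lower bound for all estimators. It shows that the hitting-time bound is optimal up to a constant in $L$, $d$ and $\varepsilon$ jointly. The bound for a single signature is optimal up to a logarithmic factor, unless the degree is very large.

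## 1 Introduction

**Motivation** Structure learners for Markov logic networks narrow their search for formulae by grouping entities that play similar roles in the data. LSM (Kok and Domingos 2010) and PRISM (Feldstein, Phillips and Tsamoura 2023) detect such entities with random walks on the database hypergraph. The amount of sampling governs both the reliability of the groups and the cost of finding them.

**Problem** The main theorem of the PRISM paper prescribes a number of walks for a given uncertainty $\varepsilon$. It leaves three issues open. Firstly, its proof assumes Zipfian signature probabilities, and the conclusion can fail without them (Section 5). Secondly, the proof controls each signature separately, whereas uncertainty is defined as a maximum over signatures. Thirdly, there is no lower bound, so it is unclear how much of the sampling is necessary.

**Contributions** In Section 3, we spend part of the budget on reading a small *core* around the target, and sample only what happens outside it. Every read is charged as one step of a walk. For bounded degree, the cost in steps falls to the cube root of the first PRISM term and to roughly the square root of the second. The key step shows that a core read with $m$ probes contains every node that reaches the target with probability above $O(d\ln m/m)$ at any one time $t\le L$. This threshold does not grow with $L$, which saves a factor of about $L$ over the bidirectional bound of Banerjee and Lofgren (2015). In Section 4, we prove the lower bounds. Table 1 summarises the comparison.

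| | Truncated hitting time | One signature of probability $\ge p$ |
|---|---|---|
| PRISM | $L^3/\varepsilon^2$ | $L/(p\varepsilon^2)$ |
| Banerjee and Lofgren | no bound stated | $L^{3/2}\sqrt{d/p}\,/\varepsilon$ |
| Theorem 1 | $L\min\{\varepsilon^{-2},(d/\varepsilon)^{2/3}\}$ | $\min\{\sqrt{Ld/p}\,/\varepsilon,\ L^{1/3}(d/\varepsilon p)^{2/3}\}$ |
| Theorem 2 (lower bound) | matches up to a constant | matches up to a logarithm |

*Table 1: Cost in steps. The last column omits logarithms and takes $p=O(1/L)$ and $d\le 1/(Lp\varepsilon^2)$. The second row is a running-time bound for unlabelled walks, with $d$ the average degree.*

## 2 Preliminaries

We describe a walk on a finite labelled hypergraph $\mathcal H$ by ***arcs***. An arc $u\to v$ has a label and a weight $w\ge1$. It is paired with a reverse arc of the same label and weight. The ***degree*** $d(u)\ge 1$ is the total weight leaving $u$, and a ***random walk*** at $u$ follows each arc with probability $w/d(u)$. The transition matrix $Q$ therefore satisfies
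$$d(u)Q^t(u,v)=d(v)Q^t(v,u).\tag{1}$$
This covers the usual walk, which picks a uniform incident hyperedge and then a uniform other node of it. If $r$ is the largest arity, give each ordered pair in a hyperedge of size $k\geq 2$ an arc of weight $(r-1)/(k-1)$.

Fix a source $i$, a target $j\ne i$ and a known bound $d\ge d(j)$. Let $X_0=i,X_1,\dots$ be the walk, $a_1,a_2,\dots$ its labels, and $\tau$ its first time at $j$. The ***truncated hitting time*** is $h=\mathbb E\min\{\tau,L\}$. A ***signature*** is a label sequence $\sigma$ of length $l\le L$, and its probability is
$$P(\sigma)=\Pr[\tau=l,\ (a_1,\dots,a_l)=\sigma].$$
The ***null path*** $\bot$ has the remaining probability $P(\bot)=\Pr[\tau>L]$.

**Definition 1 (Uncertainty; Feldstein et al. 2023).** *The uncertainty of an estimate $\hat h$ is $|\hat h-h|/h$. That of an estimate $\hat P$ is the maximum of $|\hat P(\sigma)-P(\sigma)|/P(\sigma)$ over the support of $P$.*

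An estimator that reads all of $\mathcal H$ needs no walks, so a fair comparison must charge for every access.

**Definition 2 (Cost).** *A probe names a node and obtains one of its arcs, either by position in its list or as a random step. It returns the arc's label, weight and endpoint, and the degrees and list lengths of both ends. The cost of an estimator is its expected number of probes divided by $L$.*

Thus $N$ walks of length $L$ have cost $N$. All implied constants below are absolute.

### 2.1 Example of a Path Sampler: PRISM

PRISM uses empirical averages over $N$ walks, which we call ***counting***. With $e$ labels, let $P^*=1+e+\dots+e^L$, and let $\gamma$ be Euler's constant. Theorem 1 of Feldstein et al. (2023) prescribes
$$N=\max\Big\{\frac{(L-1)^2}{4\varepsilon^2},\ \frac{P^*(\gamma+\ln P^*)}{\varepsilon^2}\Big\}\tag{2}$$
for expected uncertainty $\varepsilon$. Their Zipfian assumption implies that every nonzero probability is at least $1/(P^*(1+\ln P^*))$.

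**Remark 1.** The first term of (2) can already be divided by $L$ for counting. The inequality of Bhatia and Davis (2000) gives $\operatorname{Var}\min\{\tau,L\}\le(L-h)(h-1)\le h^2(L-1)^2/4L$. However, the counting estimate of $P(\sigma)$ has relative variance exactly $(1-P(\sigma))/(NP(\sigma))$. Better exponents in $P^*$ or $\varepsilon$ therefore call for a different estimator.

## 3 Efficient Path Sampling

### 3.1 Introducing the Core Estimator

The estimator has three steps: (i) read a set $S$ of nodes around $j$; (ii) compute exactly the contribution of the paths that stay in $S$; (iii) estimate the remainder with ordinary walks from $i$.

> **Algorithm 1: Core**
>
> **Input:** target $j$, length $L$, budget $m\ge2d$.
>
> 1. Put mass $m$ on $j$, and set $\rho=L/(L+1)$.
> 2. While some node $u$ holds mass at least $2d(u)$, *fire* it: remove mass $d(u)$ from $u$, and add $\rho w$ to $v$ for each arc $u\to v$ of weight $w$.
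> 3. Return the set $S$ of nodes that fired.

The arcs of a node are read when it first fires, and are then stored.

Our three statistics are all obtained from expected rewards. A ***reward*** is given by a payoff $c:\{0,\dots,L\}\to[0,\infty)$ and by $\{0,1\}$-valued tests $\chi_1,\dots,\chi_L$ on labels. The walk earns $R=c(\tau)\chi_1(a_1)\cdots\chi_\tau(a_\tau)$ if $\tau\le L$, and $R=0$ otherwise.

- With $c(t)=L-t$ and all tests equal to $1$, we have $\mathbb ER=L-h$.
- With $c=1$ and all tests equal to $1$, we have $\mathbb ER=1-P(\bot)$.
- With $c(t)=\mathbf 1[t=l]$ and $\chi_t(a)=\mathbf 1[a=\sigma_t]$ for $t\le l$, we have $\mathbb ER=P(\sigma)$.

Define $(D_t\phi)(u)=\sum (w/d(u))\chi_t(a)\phi(v)$, summing over arcs $u\to v$ with weight $w$ and label $a$. Set $z_t(j)=c(t)$, and $z_L(u)=0$ for $u\ne j$. For $t<L$ and $u\ne j$, set
$$z_t(u)=\mathbf 1[u\in S]\,(D_{t+1}z_{t+1})(u),\qquad f_t(u)=\mathbf 1[u\notin S]\,(D_{t+1}z_{t+1})(u).\tag{3}$$
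These values involve only arcs into $S$, whose reverses have been read. The ***score*** of a walk is
$$Y=\sum_{0\le t<\min\{\tau,L\}}\chi_1(a_1)\cdots\chi_t(a_t)\,f_t(X_t).$$
We estimate $\mathbb ER$ by $z_0(i)$ plus the average score of independent walks. When $d$ is too large for a core to help, we use counting instead.

### 3.2 $\varepsilon$-uncertainty with Fewer Walks

**Motivation** Counting learns about a signature only when a walk completes it. The score gives partial credit whenever a walk passes next to the core. A larger core makes these credits smaller, so reading can be traded against sampling. The outcome of this trade is described by
$$\Phi_\varepsilon(p,x)=\min\Big\{\frac1{p\varepsilon^2},\ \frac1\varepsilon\sqrt{\frac xp},\ \Big(\frac x{\varepsilon p}\Big)^{2/3}\Big\}.$$
For $p=1$, the middle term is a weighted geometric mean of the other two and can be dropped.

**Usage** The following theorem gives the resulting cost. The parameter choices and all proofs are in the Appendix.

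**Theorem 1 (Upper Bound).** *Let $\varepsilon,p\in(0,1]$. On every $\mathcal H$ and for every $L$, there are unbiased estimates with the following guarantees.*

*(i) The estimate $\hat h$ has expected uncertainty at most $\varepsilon$, at cost*
$$O(\Phi_\varepsilon(1,d))=O\big(\min\{\varepsilon^{-2},(d/\varepsilon)^{2/3}\}\big).$$

*(ii) Given $M\ge1$, put $\Lambda=1+\ln M$ and $\lambda=\min\{L,\ 1+\ln(L\Lambda/p\varepsilon^2)\}$. One collection of probes, of cost*
$$O\big(\Lambda+\Phi_{\varepsilon/\sqrt\Lambda}(p,\ d\lambda/L)\big),$$
*yields estimates for all signatures. Every fixed set $\Sigma$ of at most $M$ signatures satisfies*
$$\mathbb E\max_{\sigma\in\Sigma}\frac{|\hat P(\sigma)-P(\sigma)|}{\max\{P(\sigma),p\}}\le\varepsilon.$$

*(iii) If $P(\bot)\ge p$, then $\hat P(\bot)$ has expected relative error at most $\varepsilon$, at cost $O(\min\{1/p\varepsilon^2,\ (d^2/p\varepsilon^2)^{1/3}\})$.*

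The estimator in (ii) need not know $\Sigma$. None of the bounds depends on the size of $\mathcal H$ or on the degree of any node other than $j$.

**Corollary 1 (Replacing the PRISM Bound).** *Suppose that every nonzero value of $P$ is at least $p$, and put $\Lambda=1+\ln(1/p)$. Then both expected uncertainties can be made at most $\varepsilon$ at cost $O(\Phi_{\varepsilon/\sqrt\Lambda}(p,d))$. Under the Zipfian assumption behind (2), the cost is*
$$O\Big(\ln P^*\cdot\min\Big\{\frac{\sqrt{dP^*}}{\varepsilon},\ \Big(\frac{dP^*}\varepsilon\Big)^{2/3}\Big\}\Big).$$

The proof of (2) controls one signature at a time, which corresponds to $M=1$. For that guarantee and $L\ge2$, Theorem 1 never exceeds (2) by more than a constant factor, however large $d$ is.

## 4 Limits of Path Sampling

**Motivation** A more elaborate estimator might walk from both ends, adapt its probes, or use unlimited computation. The next theorem covers all of these.

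**Theorem 2 (Lower Bound).** *There is an absolute constant $c_0>0$ such that the following hold for all integers $L\ge9$ and $d\ge2$, and all $0<\varepsilon\le c_0$.*

*(i) Suppose an estimator of $h$ has expected uncertainty at most $\varepsilon$ on all simple graphs with $d(j)\le d$. Then its cost is $\Omega(\Phi_\varepsilon(1,d))$ on one of them.*

*(ii) Let $0<p\le1/(64L)$, and let $\sigma=(b,a,\dots,a)$ have length $L$. Suppose an estimator of $P(\sigma)$ has expected relative error at most $\varepsilon$ on all simple two-label graphs with $d(j)\le d$ and $P(\sigma)\ge p$. Then its cost is $\Omega(\Phi_\varepsilon(Lp,d))$ on one of them.*

In this range, the truncated hitting time therefore takes
$$\Theta\big(L\min\{\varepsilon^{-2},(d/\varepsilon)^{2/3}\}\big)$$
probes in the worst case.

For one signature, the last two terms of $\Phi_\varepsilon(Lp,d)$ equal those of $\Phi_\varepsilon(p,d/L)$. If $d\le1/(Lp\varepsilon^2)$, the minimum is attained by one of them, so Theorem 1(ii) with $M=1$ is optimal within $O(\lambda^{2/3})$. For larger degrees, the two bounds differ by at most $O(L)$.

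## 5 Extended Example

A professor $i$ teaches $10^4$ students. One hundred of them read one book each, all different. A library holds $10^4$ books, including these hundred and a target book $j$ that nobody reads. Take $L=4$, $\varepsilon=0.1$ and $\sigma=(\text{teaches},\text{reads},\text{holds},\text{holds})$. Then
$$P(\sigma)=10^{-2}\cdot\tfrac12\cdot\tfrac12\cdot10^{-4}=2.5\times10^{-7}.$$

Here $P^*=121$, so (2) prescribes about $6.5\times10^4$ walks. With probability above $0.98$, none of them reaches $j$ along $\sigma$, and the uncertainty is then at least $1$. The Zipfian assumption therefore cannot be dropped from (2). Counting needs about $4\times10^8$ walks for a relative standard deviation of $0.1$.

Now take $S$ to consist of $j$ and the library. Reading it costs as much as about $2500$ walks. A walk that reaches a book in two steps scores $\frac12\cdot10^{-4}$, and this happens with probability $1/200$. All other walks score zero. The score has relative variance $199$, so $19{,}900$ walks suffice. The total cost is about $2.2\times10^4$.

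## 6 Related Work

**Structure learning** Sarkar, Moore and Prakash (2008) estimated truncated hitting times by sampling, and LSM uses this to find motifs. PRISM introduced the uncertainty criterion and the bound (2). Later work by its authors bounds the number of paths needed to estimate rule utilities, which is a different quantity (Feldstein, Phillips and Tsamoura 2024).

**Bidirectional estimation** Our score follows Banerjee and Lofgren (2015), who sum residuals from a backward computation along forward walks. They also sketch a first-hit variant. They threshold residuals separately at each time, which leads to the factor $L^{3/2}$ in Table 1. Lofgren, Banerjee and Goel (2015) used reversibility to obtain PageRank bounds in terms of the target's degree. Cui, Wang and Wei (2025) obtained the rate $\tilde O(L^{7/3}\varepsilon^{-2/3})$ for effective resistance. The exponents $1/2$ and $2/3$ thus have precedents.

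The closest optimality results are those of Cui, Wei and Yang (2026), who obtain optimal query bounds for PageRank and effective resistance through local push. Those quantities are sums over all walk lengths. Part (i) of our theorems is a counterpart for stopped, truncated walks under relative error. Part (ii) concerns a single length, where a bound on the sum over lengths loses a factor of about $L$ in the variance. To our knowledge, its dependence on $L$ is new even for unlabelled first-hit probabilities. Haris et al. (2025) study the local estimation of untruncated hitting times.

**Tools** Algorithm 1 is a variant of the push procedure of Andersen, Chung and Lang (2006), and resembles the divisible sandpile (Levine and Peres 2009). The use of Starr's (1966) inequality to control $\sup_tQ^t$ comes from Norris, Peres and Zhai (2017). Our step is to apply it to the mass left by the push. The moment bound in Lemma 2 is the argument of Khas'minskii (1959).

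**Lower bounds** Degree-preserving edge swaps are a standard device; see Bertram and Jensen (2026). Lemma 3 is a standard sampling bound in the spirit of Canetti, Even and Goldreich (1995), which we prove for completeness. Cui, Wei and Yang (2026) also reduce from distinguishing the sizes of a hidden set.

## 7 Conclusion

We reduced the sampling cost of the PRISM statistics polynomially, removed the Zipfian assumption, and bounded the expected maximum error over signatures. The worst-case cost of truncated hitting times is determined up to a constant.

For signatures, it remains open whether the factors $\lambda$ and $\Lambda$ are needed, and a gap of up to $L$ remains at very large degrees. Our bounds count accesses to the data for a given pair of nodes. We make no claim about the running time of a full structure learner.

## References

- Andersen, R.; Chung, F.; and Lang, K. 2006. Local graph partitioning using PageRank vectors. *FOCS*.
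- Banerjee, S.; and Lofgren, P. 2015. Fast bidirectional probability estimation in Markov models. arXiv:1507.05998.
- Bertram, C.; and Jensen, M. V. 2026. Personalized PageRank estimation in undirected graphs. arXiv:2602.10843.
- Bhatia, R.; and Davis, C. 2000. A better bound on the variance. *Amer. Math. Monthly* 107.
- Canetti, R.; Even, G.; and Goldreich, O. 1995. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.* 53.
- Cui, G.; Wang, H.; and Wei, Z. 2025. Mixing time matters: Accelerating effective resistance estimation via bidirectional method. arXiv:2503.02513.
- Cui, G.; Wei, Z.; and Yang, M. 2026. Revisiting local push: Faster algorithms and optimal query complexity for PageRank and effective resistance. arXiv:2609.12076.
- Feldstein, J.; Phillips, D.; and Tsamoura, E. 2023. Principled and efficient motif finding for structure learning of lifted graphical models. *AAAI*. arXiv:2302.04599.
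- Feldstein, J.; Phillips, D.; and Tsamoura, E. 2024. Efficiently learning probabilistic logical models by cheaply ranking mined rules. Preprint.
- Haris, T.; Spaeh, F.; Dragazis, S.; and Tsourakakis, C. 2025. Estimating hitting times locally at scale. arXiv:2511.04343.
- Khas'minskii, R. Z. 1959. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.* 4.
- Kok, S.; and Domingos, P. 2010. Learning Markov logic networks using structural motifs. *ICML*.
- Levine, L.; and Peres, Y. 2009. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Anal.* 30.
- Lofgren, P.; Banerjee, S.; and Goel, A. 2015. Bidirectional PageRank estimation: From average-case to worst-case. *WAW*.
- Norris, J.; Peres, Y.; and Zhai, A. 2017. Surprise probabilities in Markov chains. *Combin. Probab. Comput.* 26.
- Sarkar, P.; Moore, A. W.; and Prakash, A. 2008. Fast incremental proximity search in large graphs. *ICML*.
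- Starr, N. 1966. Operator limit theorems. *Trans. Amer. Math. Soc.* 121.

## A Proofs

### A.1 Proof of Theorem 1 (Upper Bound)

We first show that the target is hard to reach from outside the core (Lemma 1). We then deduce that the score has small moments (Lemma 2).

We use Starr's maximal inequality in the following form. Let $Q$ be a finite transition matrix satisfying (1), and write $\|\phi\|_s^s=\sum_vd(v)|\phi(v)|^s$. For $1<s<\infty$,
$$\Big\|\sup_{k\ge0}|Q^{2k}\phi|\Big\|_s\le\frac s{s-1}\|\phi\|_s.\tag{4}$$

**Lemma 1.** *Algorithm 1 halts after at most $m$ probes, and $j\in S$. Every $u\notin S$ satisfies*
$$\text{(a)}\ \ \sum_{t=0}^LQ^t(u,j)\le\frac{12Ld}m,\qquad\text{(b)}\ \ \max_{t\le L}Q^t(u,j)\le\frac{30(1+\ln m)d}m.$$

*Proof.* Firing $v$ destroys mass $d(v)/(L+1)$, so the algorithm halts. Since $m\ge2d$, the target fires. A node $v$ that has fired holds at least $d(v)$ from then on. Hence $\sum_{v\in S}d(v)\le m$. As weights are at least $1$, at most $m$ arcs are read.

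Give the initial mass age $0$, and increase the age of mass by one whenever it moves. Let $\nu_s(v)$ be the mass of age $s$ at $v$. Fix $u\notin S$ and $t\le L$, and consider
$$\Psi_t=\sum_{s\le t}\sum_v\nu_s(v)\rho^{t-s}Q^{t-s}(v,u).$$
A firing node $v$ is different from $u$. Each unit of age $s$ removed from it becomes $\rho Q(v,v')$ units of age $s+1$ at each $v'$. If $s<t$, this preserves its contribution to $\Psi_t$. If $s\ge t$, the contribution is zero before and after. So $\Psi_t$ keeps its initial value $m\rho^tQ^t(j,u)$.

At the end, $\nu=\sum_s\nu_s$ satisfies $\nu(v)<2d(v)$ and $\sum_v\nu(v)\le m$. Summing over $t$, and using $\sum_vd(v)Q^r(v,u)=d(u)$, gives
$$m\rho^L\sum_{t=0}^LQ^t(j,u)\le\sum_{r=0}^L\sum_v\nu(v)Q^r(v,u)\le2(L+1)d(u).$$
Since $\rho^{-L}\le\exp(1)$ and $L+1\le2L$, part (a) follows from (1).

For (b), let $\psi(v)=\sup_rQ^r(v,u)$, $q=1+\ln m$ and $q'=q/(q-1)$. Apply (4) to $\mathbf 1_u$ and to $Q\mathbf 1_u$. As $Q$ is a contraction in $\|\cdot\|_{q'}$, we obtain $\|\psi\|_{q'}^{q'}\le2q^{q'}d(u)$. Hölder's inequality now gives
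$$m\rho^tQ^t(j,u)\le\sum_v\nu(v)\psi(v)\le m^{1/q}\Big(\sum_v2d(v)\psi(v)^{q'}\Big)^{1/q'}\le\exp(1)\,q\,(4d(u))^{1/q'}.$$
Finally, $(4d(u))^{1/q'}\le4d(u)$ and $4\exp(2)<30$. Part (b) follows from (1). ∎

For a given reward, let $g_t(u)$ be its expected value from node $u$ at time $t$, given that all earlier tests have passed and $j$ was not hit earlier. Explicitly, $g_t(j)=c(t)$. For $u\ne j$, we have $g_L(u)=0$ and $g_t(u)=(D_{t+1}g_{t+1})(u)$. Let $\eta$ be the probability that $X_t\notin S$ for some $t<\min\{\tau,L\}$.

**Lemma 2.** *Let $B>0$ satisfy $g_t(u)\le B$ for all $t$ and all $u\notin S$. Then $z_0(i)+\mathbb EY=\mathbb ER$, and*
$$\mathbb EY\le\min\{\mathbb ER,\ \eta B\},\qquad\mathbb EY^k\le k!\,B^{k-1}\,\mathbb EY\quad(k\ge1).$$

*Proof.* Put $G_t=g_t-z_t$. Then $G_L=0$ and $G_t(j)=0$. For $u\ne j$, equation (3) gives
$$G_t(u)=f_t(u)+(D_{t+1}G_{t+1})(u).\tag{5}$$
Outside $S$, we have $G_t=g_t\le B$. On $S\setminus\{j\}$, the term $f_t$ vanishes and $D_{t+1}$ is substochastic. Backward induction therefore gives $0\le G_t\le B$ everywhere.

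Let $I_t$ indicate that $t<\tau$ and that the first $t$ tests pass. Write $Y=\sum_{t<L}y_t$, where $y_t=f_t(X_t)$ if $I_t=1$ and $y_t=0$ otherwise. Let $\mathcal F_t$ be the history up to time $t$. Iterating (5) gives
$$\mathbb E\Big[\sum_{s\ge t}y_s\ \Big|\ \mathcal F_t\Big]=I_tG_t(X_t)\le B.\tag{6}$$
At $t=0$, this says that $\mathbb EY=\mathbb ER-z_0(i)\le\mathbb ER$. No score is collected before the first time outside $S$. Applying (6) at that time gives $\mathbb EY\le\eta B$.

Finally, $Y^k\le k!\sum_{t_1\le\dots\le t_k}y_{t_1}\cdots y_{t_k}$. Condition on $\mathcal F_{t_{k-1}}$ and bound the sum over $t_k$ by (6). Doing this $k-1$ times proves the moment bound. ∎

**Proof of part (iii).** If $d\ge1/p\varepsilon^2$, count with $\lceil1/p\varepsilon^2\rceil$ walks. The relative variance is then at most $\varepsilon^2$.

Otherwise, put $n=(d^2/p\varepsilon^2)^{1/3}\ge d$ and $m=24Ln$. By Lemma 1(a), a walk outside $S$ hits $j$ within $L$ steps with probability at most $\beta=d/2n\le\frac12$. The strong Markov property gives
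$$P(\bot)\ge\eta/2.\tag{7}$$
Lemma 2 applies with $B=\beta$, so $\operatorname{Var}Y\le2\eta\beta^2\le4\beta^2P(\bot)$. With $\lceil n\rceil$ walks, the relative variance is at most $d^2/(n^3p)=\varepsilon^2$. The cost is $O(n)$. In both cases, Cauchy–Schwarz bounds the expected relative error by $\varepsilon$. ∎

**Proof of part (i).** Let $n=\Phi_\varepsilon(1,d)\ge1$. We first show that one walk gives an unbiased estimate of $h$ with variance at most $Ln\varepsilon^2h$.

If $d\ge\varepsilon^{-2}$, then $n\varepsilon^2=1$, and $\min\{\tau,L\}$ has variance at most $Lh$. Otherwise $n=(d/\varepsilon)^{2/3}\ge d$, and we take $m=24Ln$ and $\beta=d/2n$ as above. By (7), $h\ge LP(\bot)\ge L\eta/2$. Lemma 2 with $B=L\beta$ gives
$$\operatorname{Var}Y\le2\eta L^2\beta^2\le4L\beta^2h=Ln\varepsilon^2h.$$

We stop each walk at time $\min\{\tau,L\}$, so that it uses $h$ probes on average. Since $h$ is unknown, we choose the number of walks by a pilot run. Put $T=3Ln$. Run stopped walks, of lengths $\xi_1,\xi_2,\dots$, until their total length reaches $T$. Let $W$ be their number, and average the estimates of $W$ fresh walks.

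The pilot uses at most $T+L$ probes. By Wald's identity, the fresh walks use $h\,\mathbb EW\le T+L$ probes on average. Including the core, the cost is $O(n)$.

If $W\le k$, then $\xi_1+\dots+\xi_k\ge T$. As each $\xi_r\le L$, this implies $\sum_{r\ne s\le k}\xi_r\xi_s\ge T(T-L)\ge T^2/2$. Markov's inequality gives $\Pr[W\le k]\le2k^2h^2/T^2$. Splitting the following sum at $k=\lfloor T/h\rfloor$,
$$\mathbb E\frac1W=\sum_{k\ge1}\frac{\Pr[W\le k]}{k(k+1)}\le\frac{2h}T+\frac hT=\frac h{Ln}.$$
Hence $\mathbb E(\hat h-h)^2\le\varepsilon^2h^2$. ∎

**Proof of part (ii).** Put $\delta=\varepsilon/\sqrt\Lambda$, $x=d\lambda/L$ and
$$n=\min\big\{\sqrt{x/p}\,/\delta,\ (x/\delta p)^{2/3}\big\}.$$
In each of two cases we choose a number $B$, and write $b=B/p$ and $v=\min\{b,b^2\}$.

*Case 1: $n\ge1/(4p\delta^2)$.* Use counting, with $Y=R$ and $B=1$. Then $v/\delta^2=1/p\delta^2\le4\Phi_\delta(p,x)$.

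*Case 2: $n<1/(4p\delta^2)$.* Now $n=\Phi_\delta(p,x)$, and we take $m=Ln$. By the definition of $n$,
$$n\delta^2\ \text{ equals }\ \frac x{np}\ \text{ or }\ \Big(\frac x{np}\Big)^2.\tag{8}$$
If $m<2d$, then $x/n=d\lambda/m>\frac12$, and (8) contradicts the case assumption. So $m\ge2d$, and we can run Algorithm 1.

For a signature of length $l$, we have $g_t(u)\le Q^{l-t}(u,j)$ for $t\le l$, and $g_t=0$ for $t>l$. Since $m\le L/p\delta^2$, the two parts of Lemma 1 allow $B=30d\lambda/m=30x/n$ in Lemma 2, for all signatures at once. By (8), $v/\delta^2\le900n$.

In both cases, run $W=\lceil2\Lambda+8v/\delta^2\rceil$ walks. The total cost is as claimed. For every signature, the estimate is unbiased, $\mathbb EY\le\min\{P(\sigma),B\}$, and $\mathbb EY^k\le k!B^{k-1}\mathbb EY$. For $|\theta|\le1/(2B)$, expanding the exponential gives
$$\mathbb E\exp(\theta Y)\le1+\theta\,\mathbb EY+2\theta^2B\,\mathbb EY\le\exp(\theta\,\mathbb EY+2\theta^2B\,\mathbb EY).$$
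Let $Z_\sigma=(\hat P(\sigma)-P(\sigma))/\max\{P(\sigma),p\}$. Since $B\,\mathbb EY\le v\max\{P(\sigma),p\}^2$, independence of the walks gives
$$\mathbb E\exp(yZ_\sigma)\le\exp(2y^2v/W)\qquad\text{for }|y|\le W/2b.$$
The choice $y=\sqrt{W\Lambda/2v}$ is admissible, because $W\ge2\Lambda\max\{1,b\}=2\Lambda b^2/v$. Apply Jensen's inequality and sum over the at most $2M$ variables $\pm Z_\sigma$. This yields
$$\mathbb E\max_{\sigma\in\Sigma}|Z_\sigma|\le\frac{\ln(2M)}y+\frac{2yv}W\le\sqrt{\frac{8v\Lambda}W}\le\varepsilon.\qquad∎$$

### A.2 Proof of Corollary 1 (Replacing the PRISM Bound)

The support of $P$ has at most $M=1/p$ elements. Apply part (i) of Theorem 1 with error $\varepsilon$, and parts (ii) and (iii) with error $\varepsilon/2$. The maximum over the support, including $\bot$, then has expectation at most $\varepsilon$. Each of the three costs is $O(\Phi_{\varepsilon/\sqrt\Lambda}(p,d))$:

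- For (i), this follows from the monotonicity of $\Phi$.
- For (ii), use $\lambda\le L$. Also $\Lambda\le1/p$, so each term of $\Phi_{\varepsilon/\sqrt\Lambda}(p,d)$ is at least $\Lambda$.
- For (iii), put $A=1/p\varepsilon^2$. Then $\min\{A,(d^2A)^{1/3}\}$ is at most $A$ and at most $(d/\varepsilon p)^{2/3}$. It is also at most the weighted geometric mean $A^{1/4}(d^2A)^{1/4}=\sqrt{dA}$.

In the Zipfian case, substitute $1/p=P^*(1+\ln P^*)$ and $\Lambda=O(\ln P^*)$. ∎

### A.3 Proof of Theorem 2 (Lower Bound)

We hide a bit string in a graph so that the statistic reveals its number of ones. Lemma 3 shows that this number is expensive to determine.

**Lemma 3.** *Let $k\ge1$ and $K\ge8k^2$ be integers. Suppose an algorithm decides whether $x\in\{0,1\}^K$ has $k^2$ or $k^2+k$ ones, and is correct with probability at least $3/4$ on each such input. Then it reads at least $K/768$ bits in expectation on one of them.*

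*Proof.* Let $T$ be the largest expected number of reads, and stop the algorithm after $q=\lfloor8T\rfloor$ reads. It remains correct with probability at least $5/8$. We may assume that $q\le K/4$ and that exactly $q$ distinct bits are read. Draw $x$ uniformly with either number of ones. For some fixing of the algorithm's coins, the two laws of the answers have total variation distance at least $1/4$.

After $t$ reads showing $y$ ones, the next bit is one with probability $\alpha_0=(k^2-y)/(K-t)$ under the first law. Under the second, the probability is $\alpha_1=(k^2+k-y)/(K-t)\le\frac13$. The Kullback–Leibler divergence of this step is at most
$$\frac{(\alpha_0-\alpha_1)^2}{\alpha_1(1-\alpha_1)}\le\frac{2k^2}{K(k^2+k-y)}.$$
Under the first law, $y\le k^2$ is hypergeometric, with mean and variance at most $k^2/4$. Chebyshev's inequality gives $\Pr[y>k^2/2]\le4/k^2$, so $\mathbb E[1/(k^2+k-y)]\le6/k^2$. By the chain rule, the total divergence is at most $12q/K$. Pinsker's inequality gives $1/4\le\sqrt{6q/K}$, and hence $8T\ge K/96$. ∎

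**The graphs.** Let $U,k,d_0$ be positive integers with $k^2\le U$ and $d_0\le\min\{U,d-1\}$. Put $K=8LU$. For $x\in\{0,1\}^K$, build a graph as follows.

- There are two hubs $A$ and $C$. The source $i$ is joined to $A$. The hub $C$ is joined to $j$ by $d_0$ internally disjoint paths of length two.
- For each $r\le K$, nodes $u_r,u_r'$ are joined to $A$, and nodes $v_r,v_r'$ are joined to $C$.
- If $x_r=0$, add the edges $u_ru_r'$ and $v_rv_r'$. If $x_r=1$, add $u_rv_r$ and $u_r'v_r'$.

Edges at $i$ have label $b$, and all others have label $a$. The degrees do not depend on $x$. List the variable edge last at each node. Any probe can then be answered by reading at most one bit.

Let $\theta$ be the fraction of ones in $x$. We compare $\theta_0=k^2/K$ with $\theta_1=(k^2+k)/K$. Put $\kappa=1/(2K+1)$ and $\mu=d_0/(2K+d_0)$. Then $\theta_1,\kappa,\mu\le1/(4L)$ and $\mu\ge d_0/(3K)$.

**Dependence on $\theta$.** Group the $u$-nodes by their bit, do the same for the $v$-nodes, and group together the midpoints of the paths to $j$. The walk projects to a Markov chain on these classes and the four remaining nodes.

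From $A$, it enters the $u$-classes with bits $1$ and $0$ with probabilities $(1-\kappa)\theta$ and $(1-\kappa)(1-\theta)$. From $C$, it enters the $v$-classes with probabilities $(1-\mu)\theta$ and $(1-\mu)(1-\theta)$. No other transition depends on $\theta$. Define
$$F_1(\theta)=L-h,\qquad F_2(\theta)=\Pr[\tau=L\text{ and the walk does not return to }i\text{ before }\tau].$$
Every route to $j$ uses a bit equal to one. Both functions are therefore nonnegative combinations of terms $\theta^r(1-\theta)^s$ with $r\ge1$ and $s\le L$. For $\theta\le1/(4L)$, each term has logarithmic derivative at least $1/\theta-2L\ge1/(2\theta)$. For either function $F$, it follows that
$$F(\theta_1)\ge\sqrt{1+1/k}\;F(\theta_0)\ge\Big(1+\frac1{3k}\Big)F(\theta_0).\tag{9}$$

**Size of $F_1$ and $F_2$.** For $l\le L$ and $s+s'=l-6$, consider the walks that:

1. step from $i$ to $A$;
2. spend $s$ steps in the triangles at $A$, ending at $A$;
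3. cross to $C$ in three steps;
4. spend $s'$ steps in the triangles at $C$, ending at $C$;
5. reach $j$ in two steps.

A walk confined to the triangles at a hub is back at the hub after $s$ steps with probability $y_s$, where $y_0=1$ and $y_{s+1}=(1-y_s)/2$. Thus $y_s\ge1/4$ for $s\ne1$. If $s,s'\ne1$, the walks above have total probability at least
$$y_sy_{s'}\cdot\frac\theta4\cdot\frac\mu2\cdot\big((1-\theta)(1-\kappa)(1-\mu)\big)^L\ge\frac{\theta\mu}{512}.$$
There are at least $l-7$ such pairs $(s,s')$. Therefore
$$F_2\ge(L-7)\frac{\theta\mu}{512},\qquad F_1\ge\sum_{l=8}^{L-1}(L-l)(l-7)\frac{\theta\mu}{512}=\binom{L-6}3\frac{\theta\mu}{512}.$$
We have $L\ge9$ and $\theta_0\mu\ge k^2d_0/(192L^2U^2)$. So there is an absolute $c_1>0$ with
$$F_1(\theta_0)\ge c_1\frac{Lk^2d_0}{U^2},\qquad F_2(\theta_0)\ge c_1\frac{k^2d_0}{LU^2}.\tag{10}$$

**Ensuring $P(\sigma)\ge p$.** For part (ii) only, add a third hub. Join it to $i$ with label $b$ and to $j$ with label $a$. Attach to it $J-1$ triangles labelled $a$, where $J=\lfloor1/(32p)\rfloor\ge2L$. The new hub has degree $2J$, and $d(j)=d_0+1\le d$.

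A walk with signature $\sigma$ cannot return to $i$. Hence $P(\sigma)=F_2(\theta)/2+P_0$, where the contribution $P_0$ of the new hub does not depend on $x$. Moreover,
$$p\le\frac1{32J}\le\frac12\,y_{L-2}\Big(1-\frac1J\Big)^L\frac1{2J}\le P_0\le\frac1{4J}\le16p.$$

**The gap.** Let $\Delta$ be the absolute difference between the values of the statistic at $\theta_0$ and $\theta_1$, divided by the larger value. In part (i), equation (9) and $h\le L$ give $\Delta\ge F_1(\theta_0)/(3kL)$. In part (ii), equation (9) gives
$$\Delta\ge\frac1{4k}\cdot\frac{F_2(\theta_1)}{F_2(\theta_1)+32p}\ge\frac1{8k}\min\Big\{1,\frac{F_2(\theta_0)}{32p}\Big\}.$$
Put $p'=1$ in part (i) and $p'=Lp\le1$ in part (ii). By (10), there is an absolute $c_2>0$ such that, in both parts,
$$\Delta\ge c_2\min\Big\{\frac1k,\ \frac{kd_0}{p'U^2}\Big\}.\tag{11}$$

**Choice of parameters.** For a constant $c_3\in(0,1)$, set
$$U=\lfloor c_3\Phi_\varepsilon(p',d)\rfloor,\qquad k=\big\lfloor\min\{\sqrt U,\ c_2/9\varepsilon\}\big\rfloor,\qquad d_0=\min\{U,d-1\}.$$
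Provided that $U,k\ge1$, there is an absolute $c_4>0$, independent of $c_3$, such that
$$\frac{kd_0}{U^2}\ge c_4\min\Big\{\frac d{U^{3/2}},\ \frac d{\varepsilon U^2},\ \frac1{\varepsilon U},\ \frac1{\sqrt U}\Big\}\ge\frac{c_4}{\sqrt{c_3}}\,\varepsilon p'.$$
The last inequality bounds the four entries using the third, second, first and first terms of $\Phi_\varepsilon(p',d)$, respectively. Fix $c_3$ so small that (11) gives $\Delta\ge9\varepsilon$. Since $\Phi_\varepsilon(p',d)\ge\varepsilon^{-2/3}$, a small enough $c_0$ then ensures $U,k\ge1$.

By Markov's inequality, the estimator has relative error at most $4\varepsilon$ with probability at least $3/4$. As $\Delta\ge9\varepsilon$, choosing the nearer of the two values distinguishes $\theta_0$ from $\theta_1$ with that probability. By Lemma 3, the estimator makes at least $K/768$ probes in expectation on some input. Its cost there is at least $U/96=\Omega(\Phi_\varepsilon(p',d))$. ∎

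## B Implementation Details

**Complexity of the Core** Firing $u$ takes $O(d(u))$ arithmetic and dictionary operations, and destroys mass $d(u)/(L+1)$. Algorithm 1 therefore takes $O(mL)$ operations.

**Complexity of an Estimate** For one reward, the tables (3) take $O(mL)$ operations, and scoring takes $O(1)$ per step. The expected work for each estimate is thus $O(L)$ times the bound on probes. In Theorem 1(ii), the estimates are stored implicitly, and any signature can be evaluated on demand without further probes. For a fixed budget, the core depends on neither the source nor the signature, so it can be reused.
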